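# Synchronization from random initial states in networks of cyclic feedback oscillators with strong transcription and steep repression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells that exchange one product of a negative feedback loop synchronize if the exchange is fast enough, but the standard thresholds grow without bound with the transcription rate and the Hill coefficient. We ask when a fixed network synchronizes from a random initial state drawn on the scale of the oscillation. We answer this for loops of $M\ge3$ products, in the limit where first the Hill coefficient and then the transcription rate tend to infinity. The probability of synchronization tends to one if two inequalities hold: the diffusing product outlives every other product by a factor greater than $M/(M-1)$, and the algebraic connectivity exceeds that product's degradation rate divided by $M-1$. If the first inequality is strictly reversed, the probability tends to zero on every connected network. If the second is strictly reversed, it tends to zero for almost all weights. The synchronous orbit is locally stable on both sides of this transition. For generic weights and nonresonant rates we also determine the rhythms that replace synchrony. In each burst, the transcribing cells form a greedy packing of the graph.

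## I. Introduction

A population of cellular clocks has a useful common rhythm only if it can reach that rhythm from a disordered state. In a negative feedback loop, any of several products could carry the signal between cells. This paper asks which of them can bring the population into step.

Wang, Hori, Hara and Doyle [1] studied identical loops of $M$ products, with degradation rates $b_1,\dots,b_M$, in which product $k$ diffuses over a weighted graph. They estimated the period of synchronized solutions, proposed a synchronization condition, and tested it on a million random initial states. Their condition requires the algebraic connectivity $\upsilon_2$ to grow with the largest slope of the repression function. So do the passivity criteria of [2], [3], which have been extended to saturated and heterogeneous networks [4], [5]. Local criteria [6], [7], including large-gain results for delay equations [8], concern only a neighborhood of the synchronous orbit. None of these results determines the probability of synchronization, also called basin stability [9], when the coupling is below the passivity threshold.

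This paper finds that probability for strong transcription and steep repression, with the network held fixed. Put $b_*=\min_{m\ne k}b_m$. The condition for synchronization is

$$b_*>\frac{M}{M-1}\,b_k\qquad\text{and}\qquad \upsilon_2>\frac{b_k}{M-1}.\tag{1}$$

In this regime the cells transcribe in short bursts. The main idea is to compare the spread of their firing times with the time that one firing cell needs to repress another.

Several ingredients have precedents. Woller, Gonze and Erneux [10] described a single strongly repressed Goodwin oscillator as a sequence of decaying exponentials. Reduction of coupled relaxation oscillators to a limiting map is a standard device [11], and periodic firing patterns have been proved for idealized degrade-and-fire networks [12]. Out-of-phase rhythms have been reported for coupled repressilators [13], and with large basins for other relaxation oscillators [14]. Within the stated regime, we add the following:

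1. Condition (1) gives synchronization with probability tending to one on every connected network.
2. The lifetime constant is sharp on every such network, and the connectivity constant is sharp for almost all weights.
3. The limiting Floquet multipliers are explicit, and they do not detect the transition.
4. Below the threshold, for generic weights and nonresonant rates, an explicit map on sets of cells gives the attractor reached from a typical state, together with its period.

## II. Model description and decomposition

### A. The model of interconnected oscillators

Let $M\ge3$ and $2\le k\le M$. Let $X_m\in\mathbb R^N$ list the concentrations of product $m$ in the $N$ cells. The model is

$$\begin{aligned}
\dot X_1&=\rho u-b_1X_1, && u_i=f_p(x_i),\quad x=X_M,\\
\dot X_m&=X_{m-1}-b_mX_m, && m\ne1,k,\\
\dot X_k&=X_{k-1}-b_kX_k-AX_k .
\end{aligned}\tag{2}$$

Here $b_m>0$, $\rho$ is the transcription rate, and $f_p(x)=1/(1+x^p)$, extended by $1$ for $x\le0$. A rescaling gives the normalization of [1], with $\rho=1$ and rates $b_m\rho^{-1/M}$. We abbreviate (2) as $\dot Z=LZ+\rho Bu$, $x=PZ$. Note that $PB=0$.

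**Assumption 1.** $A$ is the Laplacian of a connected undirected graph with positive edge weights. Unless a single cell is mentioned, $N\ge2$.

Write $d_{ij}$ for the number of edges on a shortest path from $i$ to $j$, and $D=\max d_{ij}$. The eigenvalues of $A$ are $0=\upsilon_1<\upsilon_2\le\dots\le\upsilon_N$, with orthonormal eigenvectors $\phi_n$.

A solution *synchronizes* if $x_i-x_j\to0$ for all $i,j$. Cell $i$ *fires* while $x_i<1$. The duration of a firing and the amplitude of the oscillation will be of orders

$$\varepsilon=\rho^{-1/(M-1)},\qquad J=\rho\varepsilon=\varepsilon^{2-M}.$$

We therefore write initial states as $Z(0)=Jw$.

**Definition 1.** A statement holds *in the strong and steep regime* if it holds for all $\rho\ge\rho_0$ and $p\ge p_0(\rho)$. These bounds may depend on the rates, the network, and the compact set of vectors $w$ in the statement.

Below, $c$ and $C$ denote positive constants independent of $\rho$.

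### B. Decomposition of the linear part

The impulse response of the network is

$$H(t)=Pe^{Lt}B=\sum_n h_n(t)\phi_n\phi_n^T,\qquad \hat h_n(s)=\frac{1}{(s+b_k+\upsilon_n)\prod_{m\ne k}(s+b_m)} .$$

We set $H(t)=0$ for $t<0$, and define

$$\lambda_n=\min(b_*,\,b_k+\upsilon_n),\qquad \lambda=\lambda_1,\qquad \gamma_n=\lambda_n/\lambda-1 .$$

Condition (1) is equivalent to $\gamma_2>1/(M-1)$.

**Lemma 1.**

(a) For $t>0$, $h_1\ge\dots\ge h_N>0$. As $t\to\infty$, $h_n(t)\sim c_nt^{\kappa_n}e^{-\lambda_nt}$ with $c_n>0$ and $\kappa_n\ge0$. There are linear functionals $\Gamma_n$ such that
$$\phi_n^TPe^{Lt}=h_n(t)(\Gamma_n+o(1)),\qquad \Gamma_nB=\phi_n^T,\qquad \Gamma_nL=-\lambda_n\Gamma_n .$$

(b) $H_{ij}(t)>0$ for $t>0$, and $H_{ij}(t)\ge c\,h_1(t)$ for $t\ge1$. The Taylor series of $H_{ij}$ at $0^+$ starts with $c_{ij}t^{M-1+d_{ij}}$, where $c_{ij}>0$ and $c_{ii}=1/(M-1)!$.

*Proof.* Let $R$ be the impulse response of the $M-1$ stages other than $k$. It is positive for $t>0$, and
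$$H(t)=\int_0^tR(t-s)e^{-b_ks}e^{-As}\,ds .$$
Replacing $A$ by $\upsilon_n$ gives $h_n$, so the $h_n$ are ordered. The entry $(e^{-As})_{ij}$ is positive for $s>0$, is asymptotic to a positive multiple of $s^{d_{ij}}$ at $0$, and is bounded below for $s\ge1/2$. The last fact gives $H_{ij}(t)\ge c\,h_1(t-\frac12)$. Together with the asymptotics of $h_1$, this proves (b).

The Laplace transform of $\phi_n^TPe^{Lt}w$ is a linear combination of subproducts of the factors of $\hat h_n$. Partial fractions give the asymptotics in (a). The last identity follows from $h_n(t+s)/h_n(t)\to e^{-\lambda_ns}$. ∎

For $n\ge2$ let $g_n=\lim_{t\to\infty}h_n/h_2$, and put
$$G=\sum_{n\ge2}g_n\phi_n\phi_n^T,\qquad \Gamma=\sum_{n\ge2}g_n\phi_n\Gamma_n .$$
Then $\Gamma e^LB=e^{-\lambda_2}G$. The matrix $G$ is explicit:

- If $b_*<b_k+\upsilon_2$, it is a positive multiple of the inverse of $A+(b_k-b_*)I$ on $\mathbf 1^\perp$.
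- Otherwise it is the orthogonal projection onto the eigenspace of $\upsilon_2$.

Let $\mathcal P$ be the set of $w$ for which $Pe^{Lt}w\ge c\,h_1(t+1)\mathbf 1$ for all $t\ge0$ and some $c>0$. By Lemma 1, $\mathcal P$ is open. It contains the open positive orthant and every $e^LBU$ with $U\ge0$, $U\ne0$.

Let $w$ range over a compact subset of $\mathcal P$, and consider the *free output* $y(t)=JPe^{Lt}w$. Since $Pe^{Lt}(L+\lambda I)=o(h_1(t))$, we have $\dot y_i/y_i\to-\lambda$ uniformly as $t\to\infty$. Hence, for large $\rho$, each $y_i$ crosses $1$ exactly once, at a time
$$\theta_i=\tau_0+O(1),$$
where $\tau_0$ is the largest root of $Jh_1(\tau_0)=1$. Put
$$\Delta_n=Jh_n(\tau_0)=J^{-\gamma_n+o(1)},\qquad \Delta=\Delta_2 .$$
For $t=\tau_0+O(1)$ and $\rho\to\infty$, Lemma 1 gives

$$y_i-y_j=\Delta e^{-\lambda_2(t-\tau_0)}\big[(\Gamma w)_i-(\Gamma w)_j+o(1)\big],\tag{3}$$

$$y_i=O(1),\qquad \dot y_i+\lambda y_i=o(1),\qquad y_i-y_j=O(\Delta).\tag{4}$$

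The bounds (4) also hold for derivatives in $t$ and $w$, because $y$ is linear in $w$ and differentiation in $t$ replaces $w$ by $Lw$.

Finally, fix $\delta\in(0,1)$ with $\lambda\delta<1/2$ such that every $H_{ij}$ is increasing and convex on $[0,2\delta]$.

### C. The limit of steep repression

A *switch solution* solves (2) with the Hill law replaced by the following rule: $u_i\in[0,1]$, with $u_i=1$ if $x_i<1$ and $u_i=0$ if $x_i>1$. It is *regular* on $[0,T]$ if $x_i=1$ occurs only at interior times, and always with $\dot x_i\ne0$. The next lemma is of a standard type; compare [15].

**Lemma 2.** Fix $\rho$.

(a) If $p\to\infty$ along a sequence and the initial states converge, then a subsequence of the solutions of (2) converges locally uniformly to a switch solution.

(b) If a switch solution from $Z_0$ is regular on $[0,T]$, then the switch solutions from all nearby states are unique and regular. The time-$T$ map of (2) converges to theirs in $C^1$ near $Z_0$.

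(c) A regular periodic switch solution with simple multiplier $1$ continues, for large $p$, to a locally unique periodic orbit of (2). Its period and multipliers converge. Suppose further that the other multipliers lie inside the unit circle, and that a regular switch solution from $Z_0$ converges to the orbit. Then, for large $p$, the continued orbit attracts a neighborhood of $Z_0$ independent of $p$.

*Proof.* The inputs are bounded. Take a weak-star limit of the inputs and a uniform limit of the states. This proves (a), and the same argument applies to sequences of switch solutions.

Since $\dot x=PLZ$ is continuous, a solution that meets the threshold transversally can continue in only one way. A regular solution is therefore unique. By compactness, switch solutions from nearby states, and nearby solutions of (2) with large $p$, have outputs that are $C^1$-close to its output. Their crossings are then transversal too.

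The derivative $V(t)=\partial Z(t)/\partial Z(0)$ for (2) satisfies
$$V(t)=e^{Lt}+\rho\sum_i\int_0^te^{L(t-s)}Be_i\,e_i^TPV(s)\,f_p'(x_i(s))\,ds .$$
The positive measures $-f_p'(x_i(s))\,ds$ converge weakly to masses $1/|\dot x_i|$ at the crossing times. Gronwall's inequality bounds $V$, and $(PV)'=PLV$ makes $PV$ uniformly Lipschitz. Every limit of $PV$ solves the corresponding equation with point masses. Because $H(0)=0$, that equation has a unique solution, obtained by recursion over the crossing times. Thus $V(T)$ converges. This holds along every convergent sequence of initial states near $Z_0$, so the convergence is locally uniform. This proves (b).

For (c), take a Poincaré section at a point where no $x_i$ equals $1$. The return maps converge in $C^1$, so the fixed point and its eigenvalues persist. In the stable case, in a suitable norm, all these maps contract one fixed ball into its interior. Solutions from states near $Z_0$ reach that ball by (b). ∎

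### D. Reduction of one burst

**Assumption 2 (nonresonance).** $(M-2+d)\gamma_2\ne1$ for $d=1,\dots,D$.

The *exclusion radius* $r$ is the number of $d\in\{1,\dots,D\}$ with $(M-2+d)\gamma_2<1$. Under (1), Assumption 2 holds and $r=0$.

For $v\in\mathbb R^N$ with distinct entries, define $\operatorname{Pack}(v)$ as follows. Scan the cells in increasing order of $v_i$. Accept a cell if its distance from every previously accepted cell exceeds $r$.

If $r\ge1$, let $\mathcal P_0$ be the set of $w\in\mathcal P$ for which $\Gamma w$ has distinct entries. Put $S(w)=\operatorname{Pack}(\Gamma w)$, and let $i_0$ be the first accepted cell. If $r=0$, let $\mathcal P_0=\mathcal P$, let $S(w)$ consist of all cells, and let $i_0=1$. The latter convention also covers a single cell. Define
$$\sigma=(M!\,\lambda)^{1/(M-1)},\qquad w_S=\sigma e^LB\mathbf 1_S .$$

**Lemma 3.** Under Assumption 2, let $W\subset\mathcal P_0$ be a closed ball, so that $S=S(w)$ and $i_0$ are constant on $W$. For large $\rho$ and $w\in W$, the switch solution from $Jw$ is regular on $[0,\theta_{i_0}+1]$. Each cell of $S$ fires once, at time $\theta_{i_0}+o(1)$ and for a duration $\varepsilon(\sigma+o(1))$. No other cell fires. Moreover,
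$$\Psi(w):=J^{-1}Z(\theta_{i_0}+1)$$
converges in $C^1(W)$ to the constant $w_S$ as $\rho\to\infty$.

*Proof.* Move the time origin to $\theta_{i_0}$. By (4) and the implicit function theorem, this origin has bounded derivative in $w$. Put $\Lambda=\varepsilon$ if $|S|=1$, and $\Lambda=\Delta+\varepsilon$ otherwise. If $|S|\ge2$, then $r<D$, so $(M-1+r)\gamma_2>1$. Since $J\varepsilon^{M-1}=\varepsilon$, in that case

$$J\Lambda^{M-1+r}\to0 .\tag{5}$$

*Step I – The switching times.* Suppose that each $j\in S$ has input $1$ on $[t_j,t_j+\ell_j]$ and that all other inputs vanish. Write $t_j=\Lambda\alpha_j$ and $\ell_j=\varepsilon\sigma_j$, with $|\alpha_j|\le K$ and $\sigma/2\le\sigma_j\le2\sigma$. The resulting outputs are
$$x_i=y_i+\sum_{j\in S}E_{ij},\qquad E_{ij}(t)=J\sigma_j\int_0^1H_{ij}(t-t_j-s\ell_j)\,ds\ge0 .$$

Fix $i\in S$, and put $F_i=x_i-E_{ii}$ and $t=\Lambda\xi$ with $\xi$ bounded. In the rest of this step, all estimates hold in $C^1$ with respect to $\xi$, the $\alpha_j$, the $\sigma_j$ and $w$.

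By (4) and $y_{i_0}(0)=1$, we have $y_i-1=O(\Lambda)$ and $\dot y_i=-\lambda+o(1)$. In particular, $Y_i(w)=(y_i(0)-1)/\Lambda$ is $O(1)$. For $j\in S\setminus\{i\}$, the function $H_{ij}$ vanishes to order at least $M+r\ge3$ at $0$. Hence (5) gives $E_{ij}=o(\Lambda)$ and $\dot E_{ij}=o(1)$. Therefore

$$\frac{F_i(\Lambda\xi)-1}{\Lambda}=Y_i-\lambda\xi+o(1),\qquad \dot F_i(\Lambda\xi)=-\lambda+o(1),\tag{6}$$

and the same holds for $y_i$.

The conditions $x_i(t_i)=1$ and $[x_i(t_i+\ell_i)-x_i(t_i)]/\ell_i=0$ now read
$$\alpha_i=Y_i/\lambda+o(1),\qquad \sigma_i^{M-1}/M!=\lambda+o(1).$$
For the second we used $\rho\ell_i^{-1}\int_0^{\ell_i}H_{ii}=\sigma_i^{M-1}/M!+O(\varepsilon)$. Choose $K>1+\sup|Y_i|/\lambda$. After taking a root in the second equation, these are the fixed-point equations of a contraction of the box. The solution satisfies $\alpha_i=O(1)$ and $\sigma_i=\sigma+o(1)$ in $C^1(W)$. By (6), also $t_i=\theta_i+o(\Lambda)$.

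It remains to check that these inputs obey the switching rule.

*Step II – Cells in $S$.* Before $-K\Lambda$ we have $x_i=y_i>1$. From then until $t_i$, $x_i=F_i$ decreases to $1$ by (6). For $0<s\le\sigma_i$,
$$\frac{x_i(t_i+\varepsilon s)-1}{\varepsilon s}=-\lambda+\frac{s^{M-1}}{M!}+o(1),\qquad 
\dot x_i(t_i+\varepsilon s)=-\lambda+\frac{s^{M-1}}{(M-1)!}+o(1).$$
The first expression is negative away from $s=\sigma_i$, and the second is positive near $s=\sigma_i$. So $x_i<1$ on the open firing interval, and both crossings are transversal.

On $[t_i+\ell_i,\delta]$, every $E_{ij}$ is nondecreasing, and convexity gives
$$\dot E_{ii}\ge\rho H_{ii}(\ell_i)=M\lambda+o(1).$$
Since $\dot y_i\ge-\lambda+o(1)$ there, $x_i$ increases. On $[\delta,1]$ we have $x_i\ge E_{ii}\ge cJ>1$.

*Step III – Cells outside $S$.* Such cells exist only if $r\ge1$. Then $\varepsilon=o(\Delta)$ and $J\Delta^{M-2+r}\to\infty$.

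If $i\notin S$, some $j\in S$ has $d_{ij}\le r$ and $(\Gamma w)_j<(\Gamma w)_i$. By (3) and (4), $\theta_i-\theta_j\ge c\Delta$. By Step I, cell $j$ fires within $o(\Delta)$ of $\theta_j$. For $t<\theta_i$ we have $x_i\ge y_i>1$. For $\theta_i\le t\le1$,
$$x_i(t)-1\ \ge\ -C(t-\theta_j)+cJ(t-\theta_j)^{M-1+d_{ij}}\ \ge\ (t-\theta_j)\big(c'J\Delta^{M-2+r}-C\big)>0 .$$
So cell $i$ does not fire. We have constructed a regular switch solution, and it is unique by Lemma 2.

*Step IV – The final state.* The contribution of the initial state to $\Psi$ tends to zero in $C^1$. The remaining part is
$$\sum_{i\in S}\sigma_i\int_0^1e^{L(1-\Lambda\alpha_i-s\varepsilon\sigma_i)}Be_i\,ds ,$$
which tends to $w_S$ in $C^1$ by Step I. ∎

## III. Synchronization condition

### A. Theoretical analysis of the synchronization condition

**Theorem 1.** Suppose that (1) holds, and let $W$ be a compact subset of the open positive orthant. In the strong and steep regime, every solution of (2) starting in $JW$ converges to one exponentially stable synchronous periodic orbit.

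*Proof.* Here $r=0$. Choose a closed ball $W_1\subset\mathcal P$ centered at $\sigma e^LB\mathbf 1$. By Lemma 3, for large $\rho$ the map $\Psi$ contracts $W_1$ into itself. Covering $W$ by finitely many balls shows that it also sends $W$ into $W_1$. The fixed point gives a regular periodic switch solution, which attracts all switch solutions from $JW$. It is synchronous, because the subspace of identical cells is invariant and contains the center of $W_1$.

The monodromy matrix and $D\Psi$ differ by a map whose range is the direction of the flow. They therefore induce the same map on the quotient by that direction. Hence the nontrivial multipliers have modulus at most $\|D\Psi\|=o(1)$.

Now apply Lemma 2(c) and the compactness of $W$. The continued orbit is synchronous by local uniqueness, since Lemma 2(c) also applies to a single cell. ∎

For a single cell, this argument gives a stable periodic orbit for all degradation rates. We call its copy in the network the *synchronous orbit*. Its period $T_0$ in the switch limit satisfies

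$$J\sigma h_1(T_0)\to1,\qquad\text{so}\qquad T_0\sim\frac{M-2}{(M-1)\lambda}\ln\rho .\tag{7}$$

The next result needs neither Assumption 2 nor generic weights. Let $\mathcal P_1$ be the set of $w\in\mathcal P$ with $\Gamma_nw\ne0$ for some $n\ge2$. It is obtained from $\mathcal P$ by removing a proper linear subspace, which contains all states with identical cells.

**Theorem 2.** Suppose that $b_*<\frac M{M-1}b_k$ or $\upsilon_N<\frac{b_k}{M-1}$. Let $W\subset\mathcal P_1$ be compact. In the strong and steep regime, no solution of (2) starting in $JW$ synchronizes.

*Proof.* Put $\varepsilon_d=J^{-1/(M-2+d)}$, so that $\varepsilon_0=\varepsilon$. The hypothesis says that $\gamma_N<1/(M-1)$, and hence $\Delta_N/\varepsilon_1\to\infty$.

Take any switch solution from $Jw$ with $w\in W$, regular or not. Move the time origin to $\min_i\theta_i$. Some mode $n\ge2$ has $|\phi_n^Ty(0)|\ge c\Delta_n\ge c\Delta_N$. By (4),

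$$\max_i\theta_i/\varepsilon_1\to\infty\qquad\text{uniformly on }W.\tag{8}$$

All further constants in this proof are independent of $W$, once $\rho$ is large.

*Step I – Bounds on a burst.* Put $U_j(t)=\varepsilon^{-1}\int_0^tu_j$. A cell with $y_i(0)>2$ has $x_i\ge y_i>1$ on $[0,\delta]$. For any other cell, $\dot y_i\ge-3\lambda$ there. Convexity of the kernels then gives, for any $j$ and $0\le s\le t\le\delta$,

$$x_i(t)\ge x_i(s)-3\lambda(t-s)+\rho\int_s^tH_{ii}(t-s')u_i(s')\,ds'+JU_j(s)H_{ij}(t-s).\tag{9}$$

If $x_i(s)=1$ and $x_i<1$ on $(s,t]$, then (9) gives $c\rho(t-s)^M\le3\lambda(t-s)$. Thus $t-s\le C\varepsilon$, and so $x_i\ge1-C\varepsilon$ throughout $[0,\delta]$. Using the last term of (9), we obtain for each $\eta>0$

$$U_j(s)\ge\eta\quad\Longrightarrow\quad x_i(t)>1\ \text{ for }\ s+C_\eta\varepsilon_{d_{ij}}\le t\le\delta .\tag{10}$$

Taking $i=j$ and $\eta=1$ shows that $U_i(\delta)\le C_0$ for all $i$.

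The cell with $\theta_i=0$ has $y_i(t)\le1-\lambda t/2$ for small $t$, while $x_i\ge1-C\varepsilon$. So $x_i-y_i\ge\varepsilon$ at a time $C_1\varepsilon$. At that time,
$$x_i-y_i\le CJ\varepsilon^{M-1}\sum_jU_j=C\varepsilon\sum_jU_j .$$
Hence there is a constant $\eta>0$ such that some cell has $U_j(C_1\varepsilon)\ge2\eta$. By (10), all inputs vanish from time $C\varepsilon_D=o(1)$ until $\delta$. They also vanish on $[\delta,1]$, where $x_i\ge cJ$. Thus
$$J^{-1}Z(1)=e^LBU(1)+o(1).$$

*Step II – The burst is uneven.* Suppose that $U_i(1)\ge\eta$ for every $i$, and let $s_i$ be the first time at which $U_i=\eta$. One $s_j$ is at most $C_1\varepsilon$. For adjacent cells, (10) gives $s_i\le s_j+C_\eta\varepsilon_1$. By connectedness, all $s_i\le C\varepsilon_1$. But $s_i\ge\theta_i$, because $x_i\ge y_i$. This contradicts (8).

Therefore $J^{-1}Z(1)$ is within $o(1)$ of the compact set
$$\mathcal K=\{e^LBU:\ 0\le U_i\le C_0,\ \ \min_iU_i\le\eta,\ \ \max_iU_i\ge2\eta\}.$$
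This set lies in $\mathcal P_1$, since $\Gamma_ne^LBU=e^{-\lambda_n}\phi_n^TU$ and $U$ is not constant.

*Step III – Return.* Enlarge $W$ within $\mathcal P_1$ so that its interior contains $\mathcal K$. For large $\rho$, every switch solution from $JW$ is in the interior of $JW$ after the time $\min_i\theta_i+1$, which is continuous in $w$. By Lemma 2(a) and compactness, solutions of (2) also return to $JW$ for large $p$. They therefore visit $JW$ at arbitrarily late times.

On a synchronizing solution, the differences between inputs tend to zero. Since $L$ is stable, the state then approaches the subspace of identical cells. The compact set $JW$ is disjoint from that subspace, so no solution from $JW$ synchronizes. ∎

We next show that local analysis does not detect this transition.

**Theorem 3.** Let $p\to\infty$ and then $\rho\to\infty$. The Floquet multipliers of the synchronous orbit converge to $1,\zeta_2,\dots,\zeta_N$ and $N(M-1)$ further zeros. If $b_k\le b_*$, then every $\zeta_n=0$. Otherwise

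$$\zeta_n=\frac{b_k-b_*}{b_k-b_*+\upsilon_n}\left(1-\frac{\upsilon_n}{(M-1)b_*}\right).\tag{11}$$

In the strong and steep regime, the orbit is therefore stable on every network when $b_k\le Mb_*$. When $b_k>Mb_*$, it is stable for $\upsilon_N$ below, and unstable for $\upsilon_N$ above,
$$\frac{2(M-1)b_*(b_k-b_*)}{b_k-Mb_*}.$$

*Proof.* By Lemma 2(c), it suffices to treat the switch orbit. Its variational equation splits into the modes of $A$, as in [6]. Mode $1$ was treated in the proof of Theorem 1. Fix $n\ge2$, and let $L_n$ be the $M\times M$ block of $L$ in mode $n$.

Let firing occupy $[0,\ell]$, and let $y$ be the free continuation of the common output from time $0$. On $[0,\ell]$ we have $\dot y=-\lambda+o(1)$ and $\ddot y=\lambda^2+o(1)$.

A perturbation $v\in\mathbb R^M$ just before firing has free output $z(t)=e_M^Te^{L_nt}v$. It delays the two switches by $\tau_1$ and $\tau_2$, where
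$$\dot y(0)\tau_1+z(0)=0,\qquad [\dot y(\ell)+\rho h_1(\ell)]\tau_2+z(\ell)-\rho h_n(\ell)\tau_1=0 .$$
We have $\rho\ell^{M-1}/M!\to\lambda$ and $(h_1-h_n)(\ell)\sim\upsilon_n\ell^M/M!$. Hence
$$\frac{\tau_2-\tau_1}{\ell}=-\frac{\rho(h_1-h_n)(\ell)\tau_1+z(\ell)+\dot y(\ell)\tau_1}{\ell\,[\dot y(\ell)+\rho h_1(\ell)]}
=-\frac{(\upsilon_n+\lambda)z(0)+\dot z(0)}{(M-1)\lambda}+o(|v|).$$
After one period, the perturbation is
$$e^{L_nT_0}\big[v-\rho\tau_1e_1+\rho\tau_2e^{-L_n\ell}e_1\big]
=\rho\ell\,e^{L_nT_0}\Big[\frac{\tau_2-\tau_1}{\ell}e_1-\tau_1L_ne_1+o(|v|)\Big].$$
By (7), $\rho\ell\,e^{L_nT_0}$ tends to $Q=\lim_{t\to\infty}e^{L_nt}/h_1(t)$, which exists by partial fractions. If $b_k\le b_*$, then $Q=0$. Otherwise $\lambda=b_*$, and
$$QL_n=L_nQ=-\lambda Q,\qquad e_M^TQe_1=\frac{b_k-b_*}{b_k-b_*+\upsilon_n}.$$
The limiting monodromy is then
$$v\mapsto\Big[z(0)-\frac{(\upsilon_n+\lambda)z(0)+\dot z(0)}{(M-1)\lambda}\Big]Qe_1 .$$
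For $v=Qe_1$ we have $\dot z=-\lambda z$, which gives (11). Finally, $\zeta_n<1$ always. For $b_k>b_*$, the inequality $\zeta_n>-1$ is equivalent to $(b_k-Mb_*)\upsilon_n<2(M-1)b_*(b_k-b_*)$. ∎

**Remark 1.** Theorem 2 of [1] states that stable synchronized oscillation requires an upper bound on $\rho\max|f_p'|$ in terms of $N$, the rates and $\upsilon_2$. Its derivation freezes a time-dependent slope. Theorem 1 shows that the bound is not necessary for a stable synchronous orbit, nor for synchronization with probability close to one.

**Remark 2.** The weights are fixed before $\rho$ and $p$ are taken large. For fixed $\rho$ and $p$, sufficiently strong coupling does synchronize [2], [3]. Theorem 2 shows that when $b_*<\frac M{M-1}b_k$, no fixed coupling works throughout the regime, even for typical initial states.

### B. Biological insight

Between bursts, the common output falls by a factor of order $J$. Relative differences between cells fall by $J^{-\gamma_2}$, up to logarithmic factors, and this sets the spread of firing times. A firing cell changes its neighbor's output slope by about $Jt^{M-1}$ after time $t$. It therefore stops the neighbor's descent after about $J^{-1/(M-1)}$. Condition (1) says that the neighbor reaches its threshold before this happens.

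Diffusion can erase differences only in the product that diffuses. If another product decays nearly as slowly, it preserves those differences until the next burst. In this regime, the signal should therefore be carried by the longest-lived product, with a margin of $50\%$ for a loop of three products and $12.5\%$ for a loop of nine. For fixed $b_k$ and $b_*$, a longer loop relaxes both inequalities in (1).

## IV. Collective rhythm below the threshold

### A. Firing pattern and oscillation period

We now assume that $\gamma_2<1/(M-1)$, so that $r\ge1$. Call a nonempty set of cells *separated* if its pairwise distances exceed $r$.

**Assumption 3 (no ties).** For every separated set $S$, the entries of $G\mathbf 1_S$ are distinct.

The following lemma extends the generic simplicity and nonvanishing properties of Laplacian spectra studied in [16].

**Lemma 4.** Fix the graph and the rates. Among the weights for which $r\ge1$, Assumption 3 fails only on a set of Lebesgue measure zero.

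*Proof.* Let $a=(a_e)$ be the weights and put $\chi(s,a)=\det(sI+A)/s$. This polynomial is homogeneous, monic in $s$, and affine in each $a_e$. The coefficient of $a_es^{N-2}$ is $2$. The coefficient of $a_ea_fs^{N-3}$ is $3$ for adjacent edges and $4$ for disjoint edges.

Suppose that $\chi$ factors. Both factors can be taken homogeneous and monic in $s$, and each weight occurs in exactly one of them. Weights in different factors have mixed coefficient $2\cdot2=4$, so adjacent edges belong to the same factor. By connectedness, one factor contains all the weights. The other is a power of $s$, and it equals $1$ because $\chi(0,a)\ne0$. Hence $\chi$ is irreducible.

For a fixed nonconstant vector $v$, Cramer's rule on $\mathbf 1^\perp$ gives
$$\sum_{n\ge2}\frac{(\phi_n^Tv)^2}{s+\upsilon_n}=\frac{\psi_v(s,a)}{\chi(s,a)},$$
where $\psi_v$ is a polynomial of degree $N-2$ in $s$. By irreducibility, the resultant of $\psi_v$ and $\chi$ is a nonzero polynomial in $a$. Off its zero set, the fraction is in lowest terms. Since the left side has only simple poles, all eigenvalues are then simple and every $\phi_n^Tv$ with $n\ge2$ is nonzero.

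Apply this to the finitely many vectors $e_i-e_j$ and $\mathbf 1_S$, with $S$ nonempty and proper. If $b_*\ge b_k+\upsilon_2$, then $G\mathbf 1_S=(\phi_2^T\mathbf 1_S)\phi_2$, and the claim follows.

Otherwise, $(e_i-e_j)^TG\mathbf 1_S$ is a positive multiple of
$$\sum_{n\ge2}\frac{\phi_n^T(e_i-e_j)\ \phi_n^T\mathbf 1_S}{s+\upsilon_n}\qquad\text{at }s=b_k-b_* .$$
This is a homogeneous rational function of $(s,a)$ with generically nonzero residues. For fixed $s\ne0$, it is therefore a nonzero rational function of $a$.

If $s=0$, then $\gamma_2=0$ and $r=D$, so $S$ is a single cell. The sum is the potential difference between $i$ and $j$ when a unit current enters at that cell and leaves equally through all cells. Restrict the weights to a spanning tree. Each edge then carries a nonzero current $I_e$ independent of the weights. The potential difference is $\sum\pm I_e/a_e$ along the path from $i$ to $j$, which is not identically zero. ∎

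Under Assumption 3, define a map on the finite collection of separated sets by
$$\Phi(S)=\operatorname{Pack}(G\mathbf 1_S).$$
Assumption 3 also shows that every functional $(e_i-e_j)^T\Gamma$ is nonzero. So $\mathcal P_0$ is $\mathcal P$ with finitely many hyperplanes removed.

**Theorem 4.** Suppose that $\gamma_2<1/(M-1)$ and that Assumptions 2 and 3 hold. Let $W\subset\mathcal P_0$ be compact. The following hold in the strong and steep regime.

(a) Each cycle $S_1,\dots,S_q$ of $\Phi$ gives an exponentially stable periodic orbit of (2). This orbit has $q$ bursts per period, and exactly the cells of $S_\nu$ fire in burst $\nu$. The transcription rate of a cell in none of the $S_\nu$ tends to zero uniformly as $p\to\infty$.

(b) For $w\in W$, the solution from $Jw$ converges to the orbit of the cycle reached by iterating $\Phi$ from $\operatorname{Pack}(\Gamma w)$. In particular, it does not synchronize.

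(c) As $p\to\infty$, the period tends to a value $T=qT_0+O(1)$, where the error is bounded as $\rho\to\infty$. If $b_k\le b_*$, then

$$T=qT_0+\frac1\lambda\sum_{\nu=1}^q\ln\frac{|S_\nu|}{N}+o(1).\tag{12}$$

(d) If $(M-2+D)\gamma_2<1$, and in particular if $b_k\ge b_*$, every cycle consists of two single cells $\{i\},\{j\}$. These are exactly the pairs for which $G_{ij}$ is the smallest entry of both its row and its column.

*Proof.* Since $\Gamma w_S=\sigma e^{-\lambda_2}G\mathbf 1_S$, each separated $S$ has $w_S\in\mathcal P_0$ and $S(w_S)=\Phi(S)$. Choose disjoint closed balls $W_S\subset\mathcal P_0$ around these points. By Lemma 3, for large $\rho$ the map $\Psi$ sends $W_S$ into $W_{\Phi(S)}$ with Lipschitz constant $o(1)$. It also sends each $w\in W$ into $W_{S(w)}$.

For a cycle of length $q$, the map $\Psi^q$ is thus a contraction of $W_{S_1}$. As in Theorem 1, its fixed point gives a regular periodic switch solution whose nontrivial multipliers are $o(1)$. Lemma 2 transfers the orbit, its crossings and its attraction to (2). A cell that never fires has $\min x_i>1$ on the switch orbit, so its Hill input tends to zero. This proves (a) and (b).

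Each application of $\Psi$ takes time $\tau_0+O(1)=T_0+O(1)$. If $b_k\le b_*$, then $h_2/h_1\to0$. The time $t$ from a burst of $S$ to the next burst then satisfies
$$J\sigma\frac{|S|}{N}h_1(t)\to1 .$$
Comparison with (7) gives (12).

In (d) we have $r=D$, so separated sets are single cells. The map $\Phi$ sends $i$ to the position of the smallest entry in column $i$ of $G$. That entry is negative, because the column has distinct entries and sum zero. Since $G_{ii}\ge0$, there is no fixed point. For successive iterates $i,j,l$, symmetry gives
$$G_{lj}\le G_{ij}=G_{ji},$$
with equality only if $l=i$. Along a cycle all these inequalities are equalities, so its length is two. ∎

**Corollary 1 (zero–one law).** Draw $w$ from any fixed probability density on the positive orthant. Let $\beta(\rho,p)$ be the probability that the solution of (2) from $Jw$ synchronizes.

(a) If (1) holds, then $\lim_{\rho\to\infty}\liminf_{p\to\infty}\beta=1$.

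(b) If $b_*<\frac M{M-1}b_k$, then $\lim_{\rho\to\infty}\limsup_{p\to\infty}\beta=0$.

(c) The conclusion of (b) also holds for almost all weights with $\upsilon_2<\frac{b_k}{M-1}$, and for all weights with $\upsilon_N<\frac{b_k}{M-1}$.

*Proof.* An open set of probability one contains compact sets of probability arbitrarily close to one. So (a) follows from Theorem 1, while (b) and the last claim of (c) follow from Theorem 2.

The remaining case is $\gamma_2<1/(M-1)\le\gamma_N$. Then $\lambda_2<\lambda_N\le b_*$, so $\gamma_2=\upsilon_2/b_k$. Since $\upsilon_2$ is homogeneous in the weights, Assumption 2 fails only on a null set. Lemma 4 and Theorem 4(b) complete the proof. ∎

### B. Biological insight

The equilibrium of (2) is unique and spatially uniform [1], yet the typical rhythm below the threshold has a spatial pattern. Each firing cell silences all cells within $r$ edges during that burst. As $\gamma_2$ decreases, this radius grows by one at each of the values $1/(M-1),\ 1/M,\ 1/(M+1),\dots$, until it reaches the diameter.

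Suppose that the diffusing product is not strictly the longest-lived, as happens with equal degradation rates. Then, for almost all weights and in the strong and steep regime, two cells do essentially all the transcription. They fire alternately, and the other cells receive the product by diffusion. The synchronous period estimated in [1] then belongs to an orbit that random initial states rarely reach. The period of the rhythm they do reach is asymptotically twice that of a single cell.

## V. Worked example

Take $M=3$, $b_k=1$, and a path of three cells with weights $a_{12}=1$ and $a_{23}=2$. Then $\upsilon_2=3-\sqrt3$, so the second inequality in (1) holds. We vary $b_*$.

The entries in each column of $G$ are ordered like those of $(A+(1-b_*)I)^{-1}$. The columns of the latter are negative multiples of
$$\begin{aligned}
&(\tfrac1{10},1,\tfrac54),\quad(\tfrac53,1,\tfrac54),\quad(\tfrac53,1,\tfrac7{15}) &&\text{for }b_*=1.4,\\
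&(\tfrac{26}{45},1,\tfrac{10}9),\quad(\tfrac54,1,\tfrac{10}9),\quad(\tfrac54,1,\tfrac{31}{40}) &&\text{for }b_*=1.2 .
\end{aligned}$$
Also $G\mathbf 1_{\{1,3\}}=-Ge_2$. Hence Assumption 3 holds, and $\Phi$ can be read off. Table I lists the resulting consequences of the theorems; no simulation is involved.

**Table I. Typical rhythm in the strong and steep regime**

| $b_*$ | $\gamma_2$ | $r$ | Synchronous orbit | Firing pattern reached | Period, up to $o(1)$ |
|---|---|---|---|---|---|
| 1.6 | 0.6 | 0 | stable | all cells together | $T_0$ |
| 1.4 | 0.4 | 1 | stable | $\{1,3\}$, then $\{2\}$ | $2T_0-\ln(9/2)$ |
| 1.2 | 0.2 | 2 | stable | $\{1\}$, then $\{3\}$; cell 2 silent | $2T_0-\ln9$ |

## VI. Conclusions

For strong transcription and steep repression, and for almost all weights, the two inequalities (1) decide whether a fixed network synchronizes from a random state on the scale of its oscillation. Local stability of the synchronous orbit does not decide this. When either inequality is strictly reversed, a generic nonresonant network instead settles into a periodic sequence of graph packings.

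The results are asymptotic, with $p$ taken large after $\rho$, and we give no numerical values for $\rho_0$ or $p_0$. We have not treated the critical case $\gamma_2=1/(M-1)$, nor the exceptional weights in Corollary 1(c).
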